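# REMOVING THE POLES OF NEWTON'S METHOD: A SHARP COUNT OF SPURIOUS MINIMA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The poles of Newton's method for a complex polynomial $p$ with $d\ge3$ simple roots can be removed by replacing $p=0$ with an equivalent overdetermined system in the same unknown whose derivative never vanishes. Suppose the new equations are polynomials of bounded degree which depend continuously on $p$. We prove that, for a nonempty open set of $p$, the residual then has at least $d-2$ local minima which are not roots, and that $d-2$ is best possible. These minima attract the damped Newton iteration, and the undamped one when they are nondegenerate. One auxiliary unknown is enough to avoid them all.

## I. INTRODUCTION

Topological obstructions to finding the roots of a complex polynomial have been studied by Smale [12] and McMullen [8], [9]. McMullen proved that no purely iterative algorithm which is rational over $\mathbb C$ is generally convergent in degree four or more. Shub and Smale [11] showed that generally convergent algorithms exist once complex conjugation is allowed. Newton's method for overdetermined systems, analyzed by Dedieu and Shub [3], uses conjugation through the Moore-Penrose inverse, so McMullen's theorem does not apply to it. In this paper we show that it has an obstruction of its own, and we measure that obstruction exactly.

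**A) Newton's method without poles.** Let $f:\mathbb C\to\mathbb C^m$ be a polynomial map and $F=\|f\|^2$. Wherever $Df(z)$ is injective, that is $f'(z)\neq0$, Newton's method is

$$N_f(z)=z-Df(z)^\dagger f(z)=z-\frac{\sum_i f_i(z)\overline{f_i'(z)}}{\sum_i|f_i'(z)|^2}=z-\frac{F_{\bar z}}{F_{z\bar z}}.$$

Its fixed points are the critical points of $F$. They need not be zeros of $f$ [3], which is why convergence of $N_f$ does not certify a solution [6]. A local minimum of $F$ at which $F>0$ will be called a *spurious minimum* of $f$.

A single equation $f=p$ has no spurious minima, by the minimum modulus principle, but $N_p$ has poles at the zeros of $p'$. If the roots of $p$ are simple, one redundant equation removes the poles: the derivative of

$$f=(p,\ \varepsilon zp),\qquad \varepsilon>0,$$

never vanishes. The following example shows what may be lost. For $p=z^3-1$ we have $F=1+\varepsilon^2|z|^2+O(|z|^3)$. The pole at $0$ has become a spurious minimum, and nearby Newton sequences converge to it quadratically.

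There is great freedom in choosing the redundant equations. It is natural to ask whether a better rule avoids spurious minima and, if not, how many are unavoidable.

Let $\mathcal P_d$ be the space of monic polynomials of degree $d\ge3$ with distinct roots. A *regular formulation of degree at most $n$* is a continuous map $p\mapsto f_p$, from $\mathcal P_d$ to the polynomial maps $\mathbb C\to\mathbb C^m$ of degree at most $n$, such that for every $p$

1. the zeros of $f_p$ are the roots of $p$, and
2. $Df_p(z)$ is injective for all $z\in\mathbb C$.

The integers $m$ and $n$ are arbitrary, and the dependence on $p$ need not be algebraic.

**Theorem 1.** *For every regular formulation of degree at most $n$, the set of $p\in\mathcal P_d$ such that $f_p$ has at least $d-2$ spurious minima is open and nonempty. It contains a polynomial for which any three distinct roots satisfy*

$$|\zeta''-\zeta|\le 11^n|\zeta'-\zeta|.$$

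The proof applies even if $f_p$ is allowed to depend continuously on an ordered list of the roots. Knowing the solutions in advance therefore does not help. The number $d-2$ cannot be raised.

**Theorem 2.** *There is a continuous function $\varepsilon:\mathcal P_d\to(0,\infty)$ such that the regular formulation $f_p=(p,\ \varepsilon(p)zp)$ has at most $d-2$ spurious minima for every $p$.*

For the iteration itself we obtain the following.

**Theorem 3.** *Consider a regular formulation of degree at most $n$, and let $p_0$ belong to the open set of Theorem 1.*

*1) For every $0<\theta<1$, each of the $d-2$ or more spurious minima of $f=f_{p_0}$ is an asymptotically stable fixed point of $z\mapsto z-\theta Df(z)^\dagger f(z)$. The nondegenerate ones are attracting for $\theta=1$ as well.*

*2) For almost every sufficiently small $(\alpha,\beta)\in\mathbb C^2$ there is a neighborhood of $p_0$ on which the undamped Newton map of $(f_p,\ (\alpha z+\beta)p)$ has at least $d-2$ attracting fixed points that are not roots.*

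We make no claim about the undamped iteration at a degenerate minimum. The fact that nondegenerate minima attract in the complex case is due to Bakhurin, Hildebrand, Alkousa, Titov and Yudin [1], who call $N_f$ the mixed Newton method; see also [13]. The real example in [3] shows that it fails over $\mathbb R$.

Theorem 2 is proved by Fatou's count of critical points for an antiholomorphic map, an idea of Khavinson and Świątek [7]. Geyer [5] showed that their count is attained. In our language, his result gives polynomials $P$ of degree $d$ for which $|z|^2+\operatorname{Re}P$ has $d-2$ local minima. This is the closest result to Theorem 1 that we know. It concerns one explicit family, to which complex dynamics applies. Theorem 1 concerns all regular formulations, and its proof is a degree argument.

**B) Avoiding the obstruction.** No individual polynomial is responsible for Theorem 1, and the theorem has no analogue when a second unknown is allowed.

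**Theorem 4.** *Let $p\in\mathcal P_d$.*

*1) If $p'(b)\ne0$ and $\varepsilon>0$ is small enough, then $(p,\ \varepsilon(z-b)p)$ has everywhere injective derivative and no spurious minimum.*

*2) The map $f_p:\mathbb C^2\to\mathbb C^4$ given by*

$$f_p(z,w)=\big(p(z)+zw,\ \ w,\ \ z(p(z)+zw),\ \ zw\big)$$

*has everywhere injective derivative. Its zeros are the points $(\zeta,0)$ with $p(\zeta)=0$, and $\|f_p\|^2$ has no other local minimum.*

The remark at the end of Section III shows that Theorem 1 also fails, for $d\geq4$, if maps of bounded degree are replaced by entire maps into a Hilbert space.

## II. THE PROOF OF THEOREM 1

We look for a polynomial for which a sublevel set of $F$ has the shape of a trivalent tree, with the $d$ roots at the leaves and all $2d-3$ mountain passes at the same height. Each of the $d-2$ branch points then gives a spurious minimum. Equality of the heights amounts to $2d-4$ real equations, and after two roots are fixed there are $2d-4$ real parameters. We show that these equations have a Brouwer degree which does not depend on the formulation, and we compute it in a model. For a single polynomial, the description of level sets by trees is classical [2].

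Fix $M$ and $n$. Let $\mathcal A$ be the set of nonconstant polynomial maps $f:\mathbb C\to\mathbb C^M$ of degree at most $n$ such that $f'(z)\ne0$ whenever $f(z)\neq0$. For $f\in\mathcal A$ the function $F=\|f\|^2$ is proper and $\Delta F=4\|f'\|^2$. By the maximum principle $\{F>h\}$ has no bounded component, so it is connected. Define the pass level

$$L_f(z,w)=\inf_\gamma\ \max_\gamma F,$$

where $\gamma$ runs over the paths from $z$ to $w$. Then $L_f(z,w)<h$ if and only if $z$ and $w$ lie in one component of $\{F<h\}$. By compactness, $L_f(z,w)\le h$ if and only if they lie in one component of $\{F\le h\}$.

**Lemma 1.** *$L_f(z,w)$ is continuous in $(f,z,w)$. If $\zeta,\zeta',\zeta''$ are zeros of $f$ with $\zeta''\ne\zeta$ and $|\zeta'-\zeta|\le|\zeta''-\zeta|$, then $L_f(\zeta,\zeta'')>0$ and*

$$L_f(\zeta,\zeta')\le\left(11^n\frac{|\zeta'-\zeta|}{|\zeta''-\zeta|}\right)^2L_f(\zeta,\zeta'').$$

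*Proof.* Choose a disc around $z$ and $w$ on whose boundary $F>L_f(z,w)+1$. For nearby data only paths in this disc matter, and there $F$ varies uniformly. This gives continuity.

For the inequality we may take $\zeta=0$ and $|\zeta''|=1$. Suppose $\|f\|\le\ell$ on a path from $0$ to $\zeta''$. The path contains points $z_j$ with $|z_j|=j/n$, $0\le j\le n$. Lagrange interpolation at these points gives, for $|z|\le1$,

$$\|f(z)\|\le\ell\sum_{j=0}^n\frac{(2n)^n}{j!\,(n-j)!}=\ell\,\frac{(4n)^n}{n!}\le 11^n\ell .$$

Since $f\not\equiv0$, this bounds $\ell$ away from zero. By Schwarz's lemma $\|f(z)\|\le11^n\ell|z|$, which we apply on the segment $[0,\zeta']$. □

**Lemma 2.** *Let $f\in\mathcal A$ and let $c$ be a critical point of $F$ with $F(c)=h>0$. In suitable orthonormal coordinates $(x,y)$ centered at $c$, there are arbitrarily small rectangles $Q=[-\delta,\delta]\times[-\delta',\delta']$ with the following properties.*

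*1) $F_{yy}>0$ on $Q$, $F>h$ on the top and bottom of $Q$, and on each vertical segment of $Q$ the function $F$ takes its minimum $\varphi(x)$ at an interior point.*

*2) $\varphi'$ vanishes only at $0$. In particular $c$ is an isolated critical point.*

*Proof.* Since $\Delta F(c)>0$, we can choose the coordinates so that $F_{yy}(c)>0$. Taking first $\delta'$ and then $\delta$ small gives 1). The function $\varphi$ is analytic, and the critical points of $F$ in $Q$ correspond to the zeros of $\varphi'$. It remains to exclude a constant $\varphi$.

In that case $c$ lies on an arc of critical points, with $F>h$ on both sides. The same holds at every nonisolated critical point of level $h$. These points therefore form a compact one-dimensional manifold, which contains a Jordan curve. We have $F=h$ on this curve and $F>h$ just inside it, contrary to the maximum principle. □

We call $Q$ a *box*, and the curve of vertical minima its *valley*. Property 1) persists for $\tilde f$ near $f$, and we write $\tilde F$, $\tilde\varphi$ for the corresponding functions. We call $c$ a *saddle* if $\varphi$ has a maximum at $0$. Equivalently, $c$ locally separates $\{F\le h\}$, so the notion does not depend on the box. A saddle has exactly two sides, left and right. This consequence of $f'\neq0$ is what fails for $|z^3-1|^2$ at the origin.

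For $h>0$ let $\Gamma_h$ be the graph whose vertices are the components of $\{F<h\}$ and whose edges are the saddles of level $h$. Each saddle joins the components on its two sides.

**Lemma 3.** *1) Let $Q$ be a box at a saddle of level $h$. There are a compact set $E\subset\{F>h\}$, disjoint from the interior of $Q$, and Jordan curves $J_x$, $|x|<\delta$, each made of the vertical segment at $x$ and an arc of $E$. All the $J_x$ separate the points outside $Q\cup E$ in the same way. For $\tilde f$ near $f$, the minimum of $\tilde F$ on $J_x$ is $\tilde\varphi(x)$ and is taken only on the valley.*

*2) $\Gamma_h$ is a forest. Two points $z,w$ of $\{F<h\}$ belong to the same tree if and only if $L_f(z,w)\le h$.*

*3) The closure of each component of $\{F<h\}$ is a closed topological disc.*

*Proof.* The set $Q\cap\{F>h\}$ has an upper and a lower component. Since $\{F>h\}$ is connected, it contains an arc joining them outside $Q$. Prolong this arc along $\partial Q$, within $\{F>h\}$, to the two ends of the vertical segment at $x$. This defines $J_x$ and $E$. The winding number of $J_x$ about a point outside $Q\cup E$ does not depend on $x$. The last assertion of 1) holds because $\min_EF>h=\max\varphi$.

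Near a point of level $h$ which is not a saddle, $\{F\le h\}$ is either a single point or the closure of a connected piece of $\{F<h\}$. So the components of $\{F\le h\}$, isolated points apart, correspond to those of $\Gamma_h$. The curve $J_0$ meets $\{F\le h\}$ only at the saddle and separates its two sides. Thus no edge lies on a cycle, which proves 2).

In particular the two sides of a saddle lie in different components. The closure of a component is therefore a compact surface with boundary. It has no holes, by the maximum principle. □

Put $k=d-2$. Let $\Omega\subset\mathbb C^k$ be the set of $\zeta=(\zeta_1,\dots,\zeta_k)$ such that the $d$ *marked points* $-1,1,\zeta_1,\dots,\zeta_k$ are distinct. Let $X$ be the set of pairs $(f,\zeta)\in\mathcal A\times\Omega$ such that $f$ vanishes at the marked points. Other zeros are allowed.

Let $T$ be the tree made of a path $w_0w_1\cdots w_{k+1}$, its spine, with one further leaf attached to each of $w_1,\dots,w_k$. It has $2k+1=2d-3$ edges. A *comb* for $(f,\zeta)\in X$ at level $h$ is an embedding of $T$ in $\{F\le h\}$ such that

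1. $w_0=-1$, $w_{k+1}=1$, and the leaf attached to $w_j$ is $\zeta_j$;
2. the $2k+2$ vertices lie in distinct components of $\{F<h\}$.

The pass level between any two vertices of a comb is $h$, so that $h=L_f(-1,1)$. A comb is *positive* if at each $w_j$, $1\le j\le k$, the branches toward $1$, $\zeta_j$, $-1$ are in counterclockwise order.

Deleting an edge $e$ of $T$ divides the marked points into two sets. We call this partition the *split* $S_e$. When the marked points lie in one tree of $\Gamma_h$, each saddle of that tree induces a split in the same way, possibly a trivial one.

**Lemma 4.** *A pair $(f,\zeta)\in X$ has a comb at level $h$ if and only if the marked points lie in one tree of $\Gamma_h$ and every $S_e$ is induced by a saddle of level $h$. In that case the component $U_j$ of $\{F<h\}$ containing $w_j$, and the cyclic order at $w_j$, are the same for all combs. Each of $U_1,\dots,U_k$ contains a local minimum of $F$ and no marked point.*

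*Proof.* Given a comb, the ends of $e$ lie in distinct vertices of one tree of $\Gamma_h$, so some saddle $c$ separates them. The comb meets the curve $J_0$ of $c$ only at $c$, which must lie on $e$. Hence $c$ induces $S_e$.

Conversely, consider the subtree of $\Gamma_h$ spanned by the marked points. The splits which cut off a single point show that the marked points lie in $d$ distinct leaves. After vertices of degree two are suppressed, such a tree has at most $2d-3$ edges. Its splits are therefore exactly the $S_e$. A tree with labeled leaves and no vertex of degree two is determined by its splits [10], so our subtree is a subdivision of $T$. Draw it in the plane, staying in $\{F<h\}$ except at the saddles and crossing these along their valleys. This gives a comb, which we call *standard*. The saddles on its edge $e$ are exactly those inducing $S_e$.

In any comb, the three arcs from $w_j$ to $1,\zeta_j,-1$ share no saddle. So $U_j$ is the vertex of $\Gamma_h$ at which the paths between these three marked points branch. The arcs leave the disc $\overline{U_j}$ at three saddles determined by $\Gamma_h$, and their cyclic order is that of these saddles on $\partial U_j$. Finally, $F$ takes its minimum over $\overline{U_j}$ in $U_j$, and $U_j$ contains no other vertex of the comb. □

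**Lemma 5.** *1) The set of pairs having a comb is closed in $X$.*

*2) Fix a standard comb for $(f,\zeta)$. For $(\tilde f,\tilde\zeta)\in X$ nearby, let $H_e$ be the value of $L_{\tilde f}$ on the two ends of $e$, where the $w_j$ are kept fixed and $\zeta_j$ is replaced by $\tilde\zeta_j$. Then $(\tilde f,\tilde\zeta)$ has a comb if and only if all the $H_e$ are equal. In that case it has one with the same $w_j$ and the same cyclic orders.*

*Proof.* 1) Let $(f_\nu,\zeta^\nu)\to(f,\zeta)$, with combs at levels $h_\nu$. By Lemma 1, $h_\nu\to h=L_f(-1,1)>0$ and all pass levels between marked points of the limit equal $h$. So these points lie in one tree of $\Gamma_h$.

Let $c_\nu$ be a saddle of $F_\nu$ of level $h_\nu$ inducing $S_e$. It lies in the component of $\{F_\nu\le h_\nu\}$ containing $-1$, and these components stay in a fixed disc. Any limit point $c$ of the $c_\nu$ is a critical point of $F$ of level $h$. We claim that $c$ is a saddle inducing $S_e$. By Lemma 4 this will prove 1).

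Pass to a subsequence converging to $c$, and take a box $Q$ at $c$ containing no marked point. For large $\nu$ the point $c_\nu$ lies on the valley of $F_\nu$ in $Q$, at some abscissa $x_\nu$. The vertical segment at $x_\nu$ meets $\{F_\nu\le h_\nu\}$ only at $c_\nu$ and separates the two sides of this saddle.

If $c$ were not a saddle, then $\varphi>h$ at one end of $[-\delta,\delta]$, and $F_\nu>h_\nu$ on three sides of $Q$. Everything on one side of $c_\nu$ would then be confined to $Q$, and the split would be trivial. So $c$ is a saddle. The curve $J_{x_\nu}$ meets $\{F_\nu\le h_\nu\}$ only at $c_\nu$, so it divides the marked points according to $S_e$. By Lemma 3 the same is true of $J_0$, which proves the claim.

2) Take disjoint boxes at the saddles on the standard comb, so small that they contain no vertex and meet the comb only in their valleys. Replace these valleys by those of $\tilde F$, and adjust the arcs slightly near the lateral sides of the boxes and near the leaves. We get an embedded tree $\tilde T$ with the same $w_j$ and the same cyclic orders.

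Away from the saddles, $F$ is bounded below $h$ on the comb. So the maximum $M_e$ of $\tilde F$ on the edge $e$ of $\tilde T$ is a value $\tilde\varphi(x)$, with $|x|<\delta$, in one of the boxes on $e$. The corresponding curve $J_x$ crosses $\tilde T$ exactly once, and $\tilde F\ge M_e$ on it. Hence

$$H_e=M_e,\qquad L_{\tilde f}(v,v')\ge M_e\quad\text{for all vertices $v,v'$ separated by $e$.}\tag{1}$$

If all the $H_e$ are equal, (1) shows that $\tilde T$ is a comb.

Conversely, suppose $(\tilde f,\tilde\zeta)$ has a comb at level $\tilde h$. Applying (1) to two marked points gives $M_e\le\tilde h$. By the claim in 1), if the pair is close enough to $(f,\zeta)$, a saddle of $\tilde F$ of level $\tilde h$ inducing $S_e$ is close to a saddle of $F$ inducing $S_e$. It then lies on the valley in a box on $e$, so $M_e\ge\tilde h$. □

**Lemma 6.** *Let $(s,\zeta)\mapsto(f_{s,\zeta},\zeta)$ be a continuous map $[0,1]\times\Omega\to X$, and let $Z$ be the set of $(s,\zeta)$ having a positive comb. Then $Z$ is compact. There are an open neighborhood $W$ of $Z$ and a continuous map*

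$$\Phi:W\to\mathbb R^{2k+1}/\mathbb R(1,\dots,1)\cong\mathbb R^{2k}$$

*with zero set $Z$, which agrees with $(H_e)_e$ near each point of $Z$. The Brouwer degree of $\Phi(s,\cdot)$ at $0$ does not depend on $s$.*

*Proof.* By Lemmas 4 and 5 the cyclic orders are locally constant on the closed set of pairs having a comb. So $Z$ is closed. On $Z$ all pass levels between marked points are equal, and Lemma 1 gives

$$|a''-a|\le11^n|a'-a|\tag{2}$$

for any three distinct marked points $a,a',a''$. Since two of them are $\pm1$, this confines $\zeta$ to a compact subset of $\Omega$.

Lemma 5 defines $\Phi$ locally. Two local definitions agree near any point of $Z$ common to their domains. Indeed, the two choices of $w_j$ both lie in $U_j$, so they are joined by a path strictly below level $h$, and exchanging them does not alter pass levels close to $h$. We patch the local maps by a partition of unity and shrink the domain. The last assertion is the homotopy invariance of the degree for a continuous map with compact zero set on an open subset of $[0,1]\times\mathbb R^{2k}$; see [4]. □

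We now construct the model. For $\zeta\in\mathbb C^k$ write $\zeta_j=x_j+it_j$ and put

$$g_\zeta(z)=(z^2-1)\prod_{j=1}^k(z-x_j)(z-\zeta_j)(z-\bar\zeta_j),\qquad G=|g_\zeta|^2(1+|z|^2).$$

Thus $G$ is the squared norm of $\hat g_\zeta=(g_\zeta,zg_\zeta)$. The derivative of $\hat g_\zeta$ can vanish only where $g_\zeta$ does, so $\hat g_\zeta\in\mathcal A$ when $n\ge3k+3$. We write $L$ for its pass level and set $x_0=-1$, $x_{k+1}=1$,

$$A_i=L(x_i,x_{i+1})\quad(0\le i\le k),\qquad B_j=L(x_j,\zeta_j)\quad(1\le j\le k).$$

**Lemma 7.** *1) $G(x+iy)\ge G(x)$, with strict inequality if $y\ne0$ and $G(x)>0$.*

*2) $\log G$ is strictly concave on every subinterval of $(-1,1)$ free of zeros.*

*Proof.* For $v=z-x_j$ and $u=\operatorname{Re}v$, the modulus of the $j$th cubic factor is

$$|v(v^2+t_j^2)|=\big||v|^2v+t_j^2\bar v\big|\ge|u|(|v|^2+t_j^2)\ge|u|(u^2+t_j^2).$$

The factors $|z\pm1|$ and $1+|z|^2$ increase strictly with $|y|$, and 1) follows.

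The logarithm of the modulus of a cubic factor is harmonic away from its zeros and, as just seen, minimal in $y$ at $y=0$. Its second derivative along the real axis is therefore nonpositive. The remaining part of $\log G$ is $2\log(1-x^2)+\log(1+x^2)$, whose second derivative is at most $-2$. □

**Lemma 8.** *For $\zeta\in\Omega$, the pair $(\hat g_\zeta,\zeta)$ has a positive comb if and only if*

$$-1<x_1<\dots<x_k<1,\qquad t_1,\dots,t_k>0,\qquad A_0=\dots=A_k=B_1=\dots=B_k.$$

*In that case $x_j\in U_j$.*

*Proof.* Suppose there is a comb at level $h$. Projecting its spine to the real axis, we see from Lemma 7 that $[-1,1]\subset\{G\le h\}$. This segment must then contain all saddles of level $h$ which separate $-1$ from $1$, and there are at least $k+1$ of them. Each is a maximum of $G$ on the segment, so there is at most one between consecutive real zeros.

It follows that the $x_j$ are distinct points of $(-1,1)$, with exactly one such saddle in each of the $k+1$ gaps. The vertical line through one of these saddles meets $\{G\le h\}$ nowhere else, so the saddle divides the marked points according to their real parts. Comparison with the splits of the spine gives $x_1<\dots<x_k$ and $x_j\in U_j$. Hence all $A_i$ and $B_j$ equal $h$, and $t_j\neq0$.

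Conversely, suppose the $x_j$ are so ordered, $t_j\ne0$, and all $A_i$ and $B_j$ equal $h$. By Lemma 7, $A_i$ is the maximum of $G$ on $[x_i,x_{i+1}]$, and it is taken at a single point, which is a saddle. The vertical lines through these $k+1$ saddles bound $k$ strips, the $j$th of which contains $x_j$ and $\zeta_j$.

Join $\zeta_j$ to $x_j$ by a simple arc which stays in $\{G<h\}$ except at the saddles it crosses. This arc cannot leave the open strip, since it would have to return through the same saddle. Stop it at its first real point $w_j$, which lies in the component of $x_j$. Together with $[-1,1]$ these arcs form a comb. The $j$th arc lies in the half-plane of $\zeta_j$, so the comb is positive exactly when all $t_j>0$. By Lemma 4 the same then holds for every comb. □

**Lemma 9.** *For the family $\hat g_\zeta$, the degree in Lemma 6 is $\pm1$.*

*Proof.* Let $\Sigma$ be the simplex $-1\le x_1\le\dots\le x_k\le1$. On $\Sigma\times(0,\infty)^k$ the functions $A_i,B_j$ are continuous, and the mean $A$ of $A_0,\dots,A_k$ is positive. Put

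$$\Psi=\big((A_i-A)_i,\ (B_j-A)_j\big)\in V\times\mathbb R^k,$$

where $V\subset\mathbb R^{k+1}$ is the hyperplane of vectors with sum zero. By Lemma 8 the zeros of $\Psi$ are the parameters with a positive comb. Since $x_j\in U_j$, the map $\Psi$ agrees near them with $\Phi$, up to a fixed linear isomorphism. It is enough to compute the degree of $\Psi$.

For every $j$ we have

$$A\le\max\big(L(x_j,-1),L(x_j,1)\big)\le(k+1)A .$$

Both distances $|x_j\pm1|$ are at most $2$, and one is at least $1$. Lemma 1 therefore gives

$$B_j\le(11^nt_j)^2(k+1)A\quad\text{if }t_j\le1,\qquad A\le(2\cdot11^n/t_j)^2B_j\quad\text{if }t_j\ge2.$$

So for a small $\tau>0$ we have $B_j<A$ when $t_j\le\tau$, and $B_j>A$ when $t_j\ge1/\tau$. On the face $x_i=x_{i+1}$ of $\Sigma$ we have $A_i-A=-A<0$.

Thus all zeros of $\Psi$ lie in the interior of $K=\Sigma\times[\tau,1/\tau]^k$. On each face of $K$, one coordinate of $\Psi$ has the same strict sign as the corresponding coordinate of

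$$\Psi^0=\Big(\big(x_{i+1}-x_i-\tfrac2{k+1}\big)_i,\ (t_j-1)_j\Big).$$

The linear homotopy from $\Psi$ to $\Psi^0$ has no zero on $\partial K$. The map $\Psi^0$ is an affine isomorphism whose zero is interior to $K$, so the degree is $\pm1$. □

*Proof of Theorem 1.* For $\zeta\in\Omega$ let $p_\zeta=(z^2-1)\prod_j(z-\zeta_j)$ and

$$f_{s,\zeta}=\big((1-s)f_{p_\zeta},\ s\,\hat g_\zeta\big),\qquad0\le s\le1.$$

These maps vanish at the marked points and have degree at most $\max(n,3k+3)$. For $s<1$ their derivative never vanishes, and for $s=1$ we get the model. So Lemma 6 applies, and by Lemma 9 the degree at $s=0$ is $\pm1$. Hence some $(f_{p_\zeta},\zeta)$ has a comb.

By Lemma 4, $\|f_{p_\zeta}\|^2$ has at least $k=d-2$ local minima other than the roots. They are spurious because $f_{p_\zeta}$ has no other zeros. Inequality (2), applied to $f_{p_\zeta}$ with the original $n$, is the stated bound on the roots. Finally, spurious minima are strict by Lemma 2, so each one persists under a small change of $p$. This gives openness. □

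## III. THE PROOFS OF THEOREMS 2–4

For $f=(p,\varepsilon zp)$ we have $f'=(p',\varepsilon(p+zp'))$, which never vanishes when $p\in\mathcal P_d$. Moreover,

$$F_z=\bar p\,\big(p'+\varepsilon^2\bar z(p+zp')\big).$$

At a critical point which is not a root we must have $p+zp'\ne0$. Near such a point

$$F_z=\varepsilon^2\,\bar p\,(p+zp')\,\big(\bar z-R(z)\big),\qquad R=-\frac{q}{\varepsilon^2},\qquad q=\frac{p'}{p+zp'}.\tag{3}$$

The zeros of $q$ in $\mathbb C$ are those of $p'$, with the same multiplicities. If the disc $\mathbb D=\{|z|<\rho\}$ contains the roots of $p$, it contains all critical points of $F$, because $\operatorname{Re}(zF_z/F)>0$ for $|z|\ge\rho$.

We will use Fatou's argument in the following form, as in [7].

**Lemma 10.** *Let $\mathbb D'\subset\mathbb D$ be open and let $\psi:\mathbb D'\to\mathbb D$ be proper and antiholomorphic. Then $\psi$ has at least as many critical points as attracting fixed points.*

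*Proof.* Let $U$ be the component of the basin of an attracting fixed point which contains that point. Then $\psi:U\to U$ is proper. Without a critical point it would be a covering, hence a local isometry of the hyperbolic metric of $U$. This contradicts the contraction at the fixed point. Different fixed points have disjoint basins. □

*Proof of Theorem 2.* We show that every $p_0\in\mathcal P_d$ has a neighborhood on which the bound holds for all $\varepsilon$ below a fixed positive number. A partition of unity then gives the function $\varepsilon(p)$.

Let $\mathbb D$ contain the roots of $p_0$, and hence the zeros of $p_0'$. Let $r\geq1$ be the number of distinct zeros of $p_0'$. Around them choose disjoint closed discs in $\mathbb D$ on which the function $q$ of $p_0$ is holomorphic and has no critical point other than possibly the centers. For $p$ near $p_0$, Rouché's theorem shows that $q'$ has $d-1-r\le d-2$ zeros in these discs. Also $|q|\ge\kappa$ on the rest of $\overline{\mathbb D}$, for a fixed $\kappa>0$.

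Let $\varepsilon^2<\kappa/(2\rho)$ and $|\eta|<\rho$. The set $\mathbb D'=\{z\in\mathbb D:|R(z)+\eta|<\rho\}$ lies in the small discs, and

$$\psi=\overline{R+\eta}:\mathbb D'\to\mathbb D$$

is proper, with at most $d-2$ critical points.

A spurious minimum is an isolated zero of the gradient of $F$, of index $1$. By (3) it is a zero of $\bar z-R(z)$ of index $-1$. Take for $\eta$ a small regular value of $\bar z-R(z)$. Near each spurious minimum there is then a solution of $\bar z-R(z)=\eta$ at which the Jacobian $|R'|^2-1$ is negative. These solutions are distinct attracting fixed points of $\psi$. By Lemma 10 there are at most $d-2$ of them. □

*Proof of Theorem 3.* At a critical point $c$ of $F$ we have

$$DN_f(c)v=-\frac{F_{\bar z\bar z}(c)}{F_{z\bar z}(c)}\,\bar v .$$

Put $\lambda=|F_{zz}(c)|/F_{z\bar z}(c)$, so that $\|DN_f(c)\|=\lambda$. The eigenvalues of the Hessian of $F$ are $2F_{z\bar z}(c)(1\pm\lambda)$. Thus $\lambda\le1$ at a local minimum, and $\lambda<1$ if the minimum is nondegenerate. This settles the case $\theta=1$, as in [1].

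Let $0<\theta<1$, let $c$ be any spurious minimum, and let $v=-\theta F_{\bar z}/F_{z\bar z}$ be the step taken at $z$. As $z\to c$, Taylor's formula and $\lambda\le1$ give

$$F(z+v)-F(z)\le2\operatorname{Re}(F_zv)+(2+o(1))F_{z\bar z}|v|^2=\big(-2\theta(1-\theta)+o(1)\big)\frac{|F_z|^2}{F_{z\bar z}}.$$

Since $c$ is a strict minimum and an isolated critical point, $F$ is a strict Lyapunov function near $c$. This proves 1).

For 2) put $a=(\alpha z+\beta)p_0$. The critical points of $F+|a|^2$ are the zeros of $F_{\bar z}+a\overline{a'}$. When $p_0(z)\ne0$, the map $(\alpha,\beta)\mapsto(a(z),a'(z))$ is a linear isomorphism, and $(a,a')\mapsto a\overline{a'}$ is a submersion away from the origin. By the parametric transversality theorem, for almost every $(\alpha,\beta)$ all critical points other than the roots are nondegenerate. If $(\alpha,\beta)$ is also small, at least $d-2$ spurious minima persist. They remain nondegenerate minima for $p$ near $p_0$, and so they attract the undamped iteration. □

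*Proof of Theorem 4.* 1) After a translation we may take $b=0$. At a spurious minimum we have $|F_{zz}|\le F_{z\bar z}$. By (3) this gives $|R'(z)|\le1$, while $|R(z)|=|z|$. Hence

$$|zq'(z)|\le|q(z)|=\varepsilon^2|z|.\tag{4}$$

Since $z\in\mathbb D$, such points approach the zeros of $q$ as $\varepsilon\to0$. These zeros are different from $0$ because $p'(0)\neq0$. So the equality in (4) fails at each of them, and the inequality fails in a punctured neighborhood, where $zq'/q$ has a pole. For small $\varepsilon$ there is therefore no spurious minimum.

2) Write $f_p=(g,zg)$ with $g=(p(z)+zw,\ w)$. The zeros are as stated. Suppose $Df_p(z,w)(\dot z,\dot w)=0$. Then $Dg(z,w)(\dot z,\dot w)=0$ and $\dot z\,g=0$, and in particular $\dot w=0$. If $g\ne0$ we get $\dot z=0$. If $g=0$, then $w=0$ and $z$ is a simple root, so $p'(z)\dot z=0$ again gives $\dot z=0$.

Finally,

$$\|f_p\|^2=(1+|z|^2)\big(|p+zw|^2+|w|^2\big)=|p(z)|^2+|\omega|^2,\qquad \omega=(1+|z|^2)w+\bar zp(z).$$

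The map $(z,w)\mapsto(z,\omega)$ is a diffeomorphism of $\mathbb C^2$. At a local minimum we therefore have $\omega=0$, and $z$ is a local minimum of $|p|$, that is, a root. □

*Remark.* The setting of [3] allows analytic maps into a Hilbert space. For $K>0$ and $p(b)\ne0$ consider

$$f_p(z)=p(z)\Big(K^{j/2}(z-b)^j/\sqrt{j!}\Big)_{j\ge0}\in\ell^2,\qquad F=|p|^2e^{K|z-b|^2}.$$

The derivative of $f_p$ never vanishes. With $u=p'/p$, a spurious minimum satisfies $|u|=K|z-b|$ and $|u'|\le K$, hence $|z-b||u'|\le|u|$. The last inequality excludes fixed neighborhoods of the roots. Outside them $u$ is bounded, so $|z-b|=O(1/K)$. For large $K$ the function $\log F$ is strictly convex on a fixed disc about $b$, so there is at most one spurious minimum. The estimates are locally uniform, and $b$ and $K$ can be chosen continuously in $p$. Thus the count $d-2$ does not extend to entire formulations with values in a Hilbert space.
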